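# Tight Limits on Resource Sharing in Multi-Agent Minimal-Capacity Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimal-capacity planning, $m$ identical agents in a consumption Markov decision process must visit given reload states infinitely often, using the smallest possible resource capacity. Cubuktepe, Blahoudek, and Topcu solve this problem for independent agents. We determine how far their optimum can be lowered when the agents are centrally coordinated and may hand over the resource whenever they meet. The saving is at most a factor $2m-1$ if the team must succeed almost surely, and at most a factor $m$ if it must succeed on every run. Examples with a single target approach both factors.

We also prove a time lower bound that needs no complexity assumption. There is an absolute constant $\kappa$ such that, for $m>\kappa e$, no deterministic $O(n^e)$-time algorithm distinguishes the following two cases: a sharing team succeeds on every run with capacity $c$, or no sharing team succeeds almost surely with capacity $(m-\kappa e)c$. On models without zero-consumption cycles, which include our hard instances, the polynomial-time algorithm for independent agents makes this distinction with $m$ in place of $m-\kappa e$.

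## I. Introduction

Vehicles on a long mission can help one another by dividing the work, or by carrying energy for each other. Cubuktepe, Blahoudek, and Topcu [1] settle the first kind of cooperation in consumption Markov decision processes (MDPs). They allocate targets to $m$ independent agents so that the required capacity is minimal, in time polynomial in both the model and $m$. They attribute the intractability of general multi-agent planning to the ability of agents to influence each other's dynamics.

In a consumption MDP, the most direct such influence is a handover of the resource. It can reduce exactly the quantity that [1] minimizes, because an agent that is supplied on the way needs a smaller battery. We ask how much capacity independent agents waste, and whether any efficient algorithm can guarantee to waste less.

*a) Our contribution.* We keep the dynamics and the task of [1], including the assumption that targets are reload states. We add a central controller and lossless handovers between agents in the same state.

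1. If such a team of $m$ agents succeeds almost surely with capacity $c$, independent agents succeed with capacity $(2m-1)c$ (Theorem 1). If the team succeeds on every run, capacity $mc$ is enough (Theorem 2).
2. Neither factor can be decreased, for any $m\ge2$ (Theorem 4). In particular, a team in a stochastic environment can outperform one agent that carries all of the team's batteries.
3. For $m>\kappa e$, where $\kappa$ is an absolute constant, no deterministic $O(n^e)$-time algorithm approximates the minimal capacity of a sharing team within a factor $m-\kappa e$ (Theorem 3). This holds unconditionally, with one target and positive consumption.

On models without zero-consumption cycles, the algorithm of [1] is thus a polynomial-time $(2m-1)$-approximation for planning with sharing. As $m$ grows, no polynomial-time algorithm improves this ratio by more than a factor $2+o(1)$. Measured against teams that succeed on every run, its ratio is $m$, and an $O(n^e)$-time algorithm can gain only an additive $O(e)$.

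*b) Related work.* Polynomial-time synthesis for one agent in a consumption MDP is due to Blahoudek et al. [2], [3]. Extending a vehicle's range with depots or escorts is the classical jeep problem [4], [5], and our examples use relays in that spirit. Energy-sharing agents on deterministic graphs have been studied for one-time delivery and exploration, with NP-hardness results [6], [7]. Rau et al. [8] optimize the cycles of mobile chargers that serve a single work region. We know of no earlier bound on the value of sharing in consumption MDPs, or on its approximability.

Several of our tools have precedents. Lemma 1 says that certain local moves cannot leave the region below a permutohedron, an idea that also appears in chip-firing [9]. Deriving $n^{\Omega(k)}$ bounds for games from the time hierarchy goes back to Adachi, Iwata, and Kasai [10]. Berkholz [11] did so for the exact width of Prover–Adversary games [12]. We need a gap in the width, which we obtain by adapting the idea of Atserias and Müller [13] of imitating a large object in a few reusable slots. Our fingerprints are Reed–Solomon symbols [14].

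*c) Organization and outline of the techniques.* Sections II and III give the definitions and the problems. Section IV proves the bounds on the saving by applying one invariant both forward and backward in time. Section V proves the time lower bound by spreading a computation over the states of many agents. Section VI presents the extremal examples.

## II. Preliminaries

### A. Consumption Markov Decision Processes

**Definition 1.** A *consumption MDP* $\mathcal M=(S,A,\Delta,\gamma,R)$ consists of a finite MDP $(S,A,\Delta)$, a consumption function $\gamma\colon S\times A\to\mathbb N$, and a set $R\subseteq S$ of reload states.

We write $\mathrm{Succ}(s,a)=\{s' : \Delta(s,a,s')>0\}$. Numbers are encoded in binary. The model is *decreasing* if every cycle has positive consumption, and *positive* if $\gamma\ge1$ everywhere. An action with consumption $0$ is *free*.

An agent with capacity $c$ has a level $\ell\in\{0,\dots,c\}$. Action $a$ is *legal* in $s$ if $\gamma(s,a)\le\ell$. Playing it lowers the level by $\gamma(s,a)$, and arriving in $R$ restores the level to $c$. A strategy is *safe* if it plays only legal actions on all runs. This is equivalent to the definition in [1], where the refill is recorded on departure.

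### B. Teams and Handovers

A *team* consists of at most $m$ agents of capacity $c$, which start full in states of their choice. A *configuration* lists their states and levels. Each step has two stages.

1. The team makes at most $m$ *handovers*, one after another. In a handover, two agents in the same non-reload state change their levels within $\{0,\dots,c\}$, keeping the sum. This suffices for any redistribution among agents that share a state.
2. Every agent plays a legal action, and the outcomes are drawn independently.

A *team strategy* chooses the handovers and actions from the full history of all agents. An agent can wait only where the model has a self-loop, and it pays the consumption of that loop.

**Example 1.** Let $o$ and $t$ be reload states, and let the moves $o\to s$ and $s\to t$ consume $10$ each. Waiting and returning to $o$ are free. One agent needs capacity $20$ to reach $t$ from $o$. Two agents need only $11$: the first waits in $s$ while the second makes nine round trips, delivering one unit each time.

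### C. Trips and Patrol Sets

A *trip* from $s$ is a single-agent strategy started in $s$ and stopped on its first arrival in $R$ after at least one step. Its *cost* is the supremum of the total consumption over its paths. It *ends in* $B\subseteq R$ if it stops in $B$ with probability $1$.

For $s\notin R$, let $\psi_B(s)$ be the least cost of a trip from $s$ that ends in $B$, or $\infty$ if there is none. Set $\psi_B=0$ on $B$ and $\psi_B=\infty$ on $R\setminus B$. Define
$$\Psi_B(s,a)=\gamma(s,a)+\max_{s'\in \mathrm{Succ}(s,a)}\psi_B(s').$$
A successor that attains the maximum is *$B$-worst*. If $\Psi_B(s,a)$ is finite, playing $a$ and continuing optimally is a trip of that cost that ends in $B$. Hence
$$\psi_B(s)\le\Psi_B(s,a)\qquad\text{for all } s\notin R,\ a\in A. \tag{1}$$

Let $G_C(B)$ be the directed graph on $B$ that has an edge $(r,r')$ if some trip from $r$ has cost at most $C$, ends in $B$, and stops in $r'$ with positive probability. We call $B$ a *$C$-patrol set* if $G_C(B)$ is strongly connected and has an edge.

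One agent of capacity $C$ can safely visit all states of a $C$-patrol set infinitely often, almost surely. On successive visits to $r$, it cycles through the trips that witness the edges leaving $r$.

## III. Problem Statement

Each problem takes a consumption MDP, a nonempty set of targets $T\subseteq R$, and a number $m$. Its value is $\infty$ if no capacity suffices.

**Problem 1 (Independent patrolling [1]).** Find the least capacity $\mathit{Ind}_m$ for which $T$ can be divided among at most $m$ freely placed agents, each with a safe strategy that almost surely visits each of its targets infinitely often.

**Problem 2 (Almost-sure patrolling with sharing).** Find the least capacity $\mathit{Sh}_m$ for which some safe team strategy almost surely visits every target infinitely often.

**Problem 3 (Sure patrolling with sharing).** Find the least capacity $\mathit{Sh}^\forall_m$ for which some safe team strategy does so on every run.

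Clearly $\mathit{Sh}_m\le \mathit{Ind}_m$ and $\mathit{Sh}_m\le \mathit{Sh}^\forall_m$. Problems 2 and 3 coincide in deterministic models.

**Remark 1.** The polynomial-time algorithm of [1] for Problem 1 calls the routines of [2], which are stated for decreasing models. We need that restriction only when we refer to this algorithm. Theorems 1 and 2 hold for all consumption MDPs, so they also cover free waiting.

## IV. Approach

To show $\mathit{Ind}_m\le C$, it suffices to cover $T$ by at most $m$ $C$-patrol sets. We extract such sets from a successful team. Counting the team's total resource is not enough for this, since helpers may reload arbitrarily often while another agent is under way. In this section $c$ is the team's capacity. We assume that the team has exactly $m$ agents, since fewer agents give stronger bounds.

### A. An Invariant for Handovers

For $0\le k\le\nu$, let
$$F_\nu(k)=c\,\bigl(\nu+(\nu-1)+\dots+(\nu-k+1)\bigr).$$
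Let $I$ be a set of $\nu$ agents. A family of real numbers $(h_i)_{i\in I}$ is *admissible* if $h(K):=\sum_{i\in K}h_i\le F_\nu(|K|)$ for every $K\subseteq I$. In particular, every entry of an admissible family is at most $mc$.

**Lemma 1.** *The following operations preserve admissibility:*

*(a) replacing $h_i$ by a number that is at most $\max(h_i,c)$;*

*(b) adding a new agent $j$ with $h_j\le h_i+c$ for some $i\in I$;*

*(c) replacing $h_i,h_j$ by two numbers that have the same sum and differ by at most $c$.*

*Proof.* Let $|K|=k$, and let $h'$ be the new family.

(a) The sum over $K$ either does not increase or is at most $F_\nu(k-1)+c\le F_\nu(k)$.

(b) We have $h_j\le(\nu+1)c$. If $j\in K$, the sum is at most $(\nu+1)c+F_\nu(k-1)=F_{\nu+1}(k)$. Otherwise it is at most $F_\nu(k)\le F_{\nu+1}(k)$.

(c) Only sets containing exactly one of the two agents matter, say $i\in K$ and $j\notin K$. Then
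$$2h'(K)=h(K\setminus\{i\})+h(K\cup\{j\})+h'_i-h'_j\le F_\nu(k-1)+F_\nu(k+1)+c=2F_\nu(k).\qquad\blacksquare$$

View a run of the team as a sequence of events, each being one handover or one joint move. A *node* is an agent at a moment between events. Node $u$ *influences* node $v$ if $v$ can be reached from $u$ by following an agent forward in time, with the option of switching to the partner at each handover. Every node influences itself. A move of one agent *lies between* $u$ and $v$ if $u$ influences its start and its end influences $v$.

The next lemma limits the distance from which a team can rescue an unlucky agent.

**Lemma 2.** *Let $u$ be a node with state $s$ and level $\ell$ that influences a node $v$ with state in $B\subseteq R$. Suppose that every move between $u$ and $v$ starts outside $R$ and has a $B$-worst outcome. Then $\psi_B(s)\le\ell+(m-1)c$.*

*Proof.* We go backward from the moment of $v$ to the moment of $u$. At each moment, let $I$ be the set of agents whose current node influences $v$. For $i\in I$ with state $s_i$ and level $\ell_i$, put
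$$h_i=\begin{cases}\psi_B(s_i)+c-\ell_i&\text{if $u$ influences the current node of $i$,}\\ 0&\text{otherwise.}\end{cases}$$
At the moment of $v$, this family is the single number $0$. We show that it stays finite and admissible.

**Undoing a joint move.** The set $I$ and the set of agents influenced by $u$ do not change. Take an agent in both sets, and suppose that it played $a$ in $x$ and arrived in $x'$. This move lies between $u$ and $v$, so (1) gives $\psi_B(x)\le\gamma(x,a)+\psi_B(x')$. If $x'\notin R$, undoing the move raises the level by $\gamma(x,a)$, so the entry does not increase. If $x'\in R$, finiteness gives $\psi_B(x')=0$. As $a$ was legal, the new entry is then at most $c$. Lemma 1(a) applies in both cases.

**Undoing a handover.** Nothing changes unless one of the partners is in $I$. Just after the handover, $u$ influences both partners or neither. They share a state, so the formula gives them values that differ by at most $c$. We add the missing partner to $I$, if there is one, by (b). If both are influenced, we restore the earlier levels by (c). We then use (a) to zero the entry of a partner that was not influenced before the handover.

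At the moment of $u$, admissibility gives $\psi_B(s)+c-\ell\le mc$. ∎

### B. The Bound for Almost-Sure Patrolling

An independent agent will spend at most $mc$ to go where the team goes, and keep $(m-1)c$ in reserve to rescue itself.

**Theorem 1.** *For every consumption MDP, every nonempty $T\subseteq R$, and every $m\ge1$, we have $\mathit{Ind}_m\le(2m-1)\,\mathit{Sh}_m$.*

*Proof.* Take a team that succeeds almost surely with capacity $c$, and put $C=(2m-1)c$. Its configurations and legal decisions form a finite MDP. Almost surely, the configuration–decision pairs used infinitely often form an *end component*, that is, a strongly connected set closed under all outcomes [15, Ch. 10]. Hence there is an end component $E$ in which every target is occupied in some configuration.

Join two agents if some decision of $E$ contains a handover between them. Let $J$ be a connected component of this graph, and let $B$ be the set of reload states that agents of $J$ occupy in $E$. There are at most $m$ such sets $B$, and they cover $T$. We show that each nonempty $B$ is a $C$-patrol set.

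**A reserve of $(m-1)c$ suffices.** We claim that if an agent of $J$ has state $s$ and level $\ell$ in a configuration of $E$, then
$$\psi_B(s)\le \ell+(m-1)c. \tag{2}$$
This is trivial for $s\in R$. Otherwise, let $u$ be this node. Consider the paths in $E$ from this configuration on which all agents influenced by $u$ receive $B$-worst outcomes. If an influenced agent arrives in $R$ on one of them, it arrives in $B$. Lemma 2, applied to the first such arrival, then gives (2).

Suppose that there is no such arrival. These paths define a finite graph whose vertices are pairs of a configuration and the set $I$ of influenced agents. Let $\mathcal K$ be a bottom strongly connected component of this graph. The set $I$ never shrinks, so it is constant on $\mathcal K$, and no handover in $\mathcal K$ joins $I$ to its complement. The total level of $I$ therefore never increases on $\mathcal K$. It is thus constant, and all actions played by $I$ in $\mathcal K$ are free.

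Fix $i\in I$. By (1), the value of $\psi_B$ at the state of $i$ never decreases on $\mathcal K$. So it is a constant $\theta$, possibly $\infty$. Suppose that an action played by $i$ in $\mathcal K$ has a successor that is not $B$-worst. Consider a lone agent that uses only the state–action pairs of $i$ in $\mathcal K$. It consumes nothing and stays among the same states as long as the outcomes are $B$-worst. From each of these states, it can obtain a non-worst outcome with positive probability. By retrying, it almost surely reaches a state with $\psi_B<\theta$ at no cost. This gives a trip of cost below $\theta$ that ends in $B$, a contradiction.

Hence the restriction to worst outcomes excludes nothing in $\mathcal K$, and $\mathcal K$ contains every configuration and decision of $E$. It follows that $I\supseteq J$, and that no agent of $J$ occupies a reload state in $E$. This contradicts $B\ne\emptyset$ and proves (2).

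Now let an agent of $J$ play $a$ in $s$ in a decision of $E$, with level $\ell$ after the handovers. Every successor occurs in $E$. Those in $R$ belong to $B$, and (2) applies to the others. Therefore
$$\Psi_B(s,a)\le\ell+(m-1)c. \tag{3}$$

**All of $B$ is reachable.** Let $U\subseteq B$ be nonempty, with no edge of $G_C(B)$ leaving it. Consider paths that start in $U$ and contain no later reload state. Call such a path *insured* if $y+\Psi_B(x,a)\le C$ for each of its moves $(x,a)$, where $y$ is the consumption before that move. Let $\varphi(s)$ be the least consumption of an insured path to $s$, or $\infty$ if there is none. Thus $\varphi=0$ on $U$.

Follow an infinite path in $E$ that starts with an agent of $J$ in $U$ and uses every transition of $E$ infinitely often. Let $I$ be the set of agents influenced by that starting node, and put $h_i=\varphi(s_i)+\ell_i$ for $i\in I$. Initially, this family is the single number $c$. We show that it stays finite and admissible, and that agents of $I$ enter only reload states of $U$.

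Handovers are covered by Lemma 1(b) and (c). Suppose that $i\in I$ plays $a$ in $s$ with level $\ell$ and arrives in $s'$. Admissibility gives $\varphi(s)+\ell\le mc$, so (3) yields
$$\varphi(s)+\Psi_B(s,a)\le C.$$
If $s'\notin R$, a cheapest insured path to $s$ extends to an insured path to $s'$, and $h_i$ does not increase. If $s'\in R$, consider the trip that follows this path, then plays $a$, and heads optimally for $B$ after any other outcome. It costs at most $C$, ends in $B$, and stops in $s'$ with positive probability. So $G_C(B)$ has an edge from $U$ to $s'$. Hence $s'\in U$, and the new entry is $c$. Lemma 1(a) applies in both cases.

Eventually $I=J$, and afterwards every state of $B$ is entered by an agent of $I$. Thus $U=B$. The graph $G_C(B)$ is therefore strongly connected, and we have exhibited an edge in it. ∎

### C. The Bound for Sure Patrolling

**Theorem 2.** *For every consumption MDP, every nonempty $T\subseteq R$, and every $m\ge1$, we have $\mathit{Ind}_m\le m\,\mathit{Sh}^\forall_m$.*

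*Proof.* Take a team that succeeds on every run with capacity $c$, and put $C=mc$.

**Ordering the reload states.** We partition $R$ into blocks $R_1,R_2,\dots$ and choose sets $B_j$ such that no trip of cost at most $C$ from $R_j$ ends in $B_j$. Each block has one of two types:

- (i) $R_j$ is a $C$-patrol set, and $B_j=R_1\cup\dots\cup R_{j-1}$;
- (ii) $B_j=R_1\cup\dots\cup R_j$.

We build the blocks from last to first. Let $Q$ be the set of reload states not yet used. If a vertex of $G_C(Q)$ has no outgoing edge, it forms a block of type (ii). Otherwise, take a bottom strongly connected component $K$ of $G_C(Q)$. Every trip of cost at most $C$ from $K$ that ends in $Q$ ends in $K$. So $K$ is a block of type (i).

**An unlucky run.** The *rank* of a node is the largest $j$ such that some node with state in $R_j$ influences it, or $0$ if there is none. The rank of a move is the rank of its start. Ranks never decrease along influence. Consider a run on which every move of rank $j\ge1$ has a $B_j$-worst outcome. We claim that no move of rank $j$ ends in $B_j$.

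Otherwise, take an earliest such move, with rank $j$ and end node $v$. Take a latest move that starts in $R_j$ and whose end node $u$ influences $v$. Say that it plays $a$ in $r$ and arrives in $s$. This move and all moves between $u$ and $v$ have rank $j$, so their outcomes are $B_j$-worst.

No move between $u$ and $v$ starts in $R$. Starting in a later block would raise its rank. Starting in $R_j$ would contradict the choice of $u$. Starting in an earlier block would require a move of rank $j$ into $B_j$ before $v$, because there are no handovers in reload states.

Lemma 2 therefore applies. If $s\notin R$, it gives $\psi_{B_j}(s)\le mc-\gamma(r,a)$. If $s\in R$, it shows that $\psi_{B_j}(s)$ is finite and hence zero. In both cases $\Psi_{B_j}(r,a)\le C$, contrary to the choice of $B_j$. This proves the claim.

**Covering the targets.** On this run, the rank of each agent eventually settles at some $j$. From then on the agent enters no reload state outside $R_j$. It enters none at all if $j=0$ or $R_j$ has type (ii). Every target is visited infinitely often, so at most $m$ blocks of type (i) cover $T$. ∎

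### D. Variants of the Problems

*a) Fixed initial states.* Suppose that each agent starts in a prescribed reload state and must also revisit it infinitely often. Both proofs give each agent a patrol set containing all reload states that it keeps visiting in the chosen end component or run. This set includes its initial state. Both bounds therefore hold for this form of the routing problem of [1].

*b) Weaker teams.* Limited communication and losses during handovers can only increase the capacity that a team needs. Both bounds remain valid for such teams.

## V. Hardness of Planning with Sharing

Our constructions list only the distinct actions of each state. To make $\Delta$ total, every other action duplicates a listed one.

### A. Scaling and Pits

We first use free actions and then remove them. Let $\mathcal M^{(N)}$ be the positive model obtained from $\mathcal M$ by replacing $\gamma$ with $N\gamma+1$.

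**Lemma 3.** *Suppose that a team strategy is safe in $\mathcal M$ with capacity $c$, and that each agent starts in $R$ and always returns to $R$ within $N$ steps. Then the team can safely play the same actions in $\mathcal M^{(N)}$ with capacity $N(c+1)$.*

*Proof.* Multiply all transferred amounts by $N$. An agent that had level $\ell$ at $k$ steps after its last reload now has level $N\ell+N-k$. Before each move we have $k<N$, so legal actions remain legal. ∎

Fix an integer $\Lambda\ge1$. A *pit of depth $H$* consists of a reload state $\mathit{pit}_0$, called its *rim*, and non-reload states $\mathit{pit}_1,\dots,\mathit{pit}_H$. Climbing from $\mathit{pit}_j$ to $\mathit{pit}_{j-1}$ consumes $\Lambda$. Waiting is free, and so is jumping from the rim to any $\mathit{pit}_j$.

**Lemma 4.** *With capacity $\Lambda+1$, any $j$ helpers on the rim can rescue an agent from $\mathit{pit}_j$, whatever its level. All $j+1$ agents are on the rim after at most $2(\Lambda+2)^j$ steps.*

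*Proof.* We use induction on $j$, the case $j=0$ being trivial. One helper jumps to $\mathit{pit}_j$, hands over one unit, and climbs to $\mathit{pit}_{j-1}$. The other $j-1$ helpers rescue it. After at most $\Lambda$ repetitions, the stranded agent can climb, and it is rescued in turn.

The duration satisfies $\tau_0=0$ and $\tau_j\le\Lambda(2+\tau_{j-1})+1+\tau_{j-1}$. Hence $\tau_j+2\le(\Lambda+2)(\tau_{j-1}+2)$. ∎

### B. Query Games

A *query game* has a finite set $X$ of variables, a finite domain $D$ with $|D|\ge2$, and a family of *patterns*. A pattern is an assignment to between one and five variables. The position is a partial assignment called the *record*, which is initially empty. Prover may erase an entry, or ask for an unrecorded variable, whose value Adversary then chooses. Prover wins once the record contains a pattern. At *width $w$*, the record may never have more than $w$ entries.

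**Lemma 5.** *Fix $W\ge1$ and an alternating Turing machine with read-only input and a binary work tape of $k\lceil\log_2n\rceil$ cells. From a word of length $n\ge2$, one can construct a query game with $|X|=O(1)$, $|D|=O(n^2)$, and $O(n^8)$ patterns such that:*

- *if the word is accepted, Prover wins at width $2k+3$;*
- *otherwise, Adversary can avoid losing forever at width $W$.*

*The construction takes polynomial time, with an exponent independent of the machine, $k$, and $W$.*

*Proof.* Write a machine configuration as $y=(y_0,\dots,y_k)$. Here $y_0$ holds the control state and both head positions, and $y_1,\dots,y_k$ are blocks of $\lceil\log_2n\rceil$ work cells. We may assume that non-halting configurations have two successors, and that leaving a tape causes rejection.

For bits $b,b'$, let $\mathrm{next}_{b,b'}(y)$ be successor $b$ if $y$ is existential, successor $b'$ if $y$ is universal, and $y$ itself if $y$ is halting. For the fixed input word, its $l$-th component is determined by $b$, $b'$, $y_0$, $y_l$, and the scanned block. Call $y$ *winning* if it is accepting or, inductively, if some $b$ makes both $\mathrm{next}_{b,0}(y)$ and $\mathrm{next}_{b,1}(y)$ winning. The word is accepted exactly when the initial configuration is winning.

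There are slots $0,\dots,2W$. Slot $i$ has variables $Y_{i,0},\dots,Y_{i,k}$ for a configuration, and two pointers $Z_{i,0},Z_{i,1}$. A pointer value is a pair $(b',j)$ of a bit and a slot $j\ne i$. The domain $D$ is the union of all these ranges. The patterns are:

- a single value outside the range of its variable;
- a value of $Y_{0,l}$ that differs from the initial configuration;
- a value of $Y_{i,0}$ with an accepting state;
- a value $Z_{i,b}=(b',j)$, values of the at most three variables of slot $i$ that determine the $l$-th component of $\mathrm{next}_{b,b'}$, and a value of $Y_{j,l}$ that differs from this component.

The size bounds follow directly.

**Accepted words.** Prover reads the configuration in slot $0$. Whenever she holds a winning configuration in slot $i$, she asks for $Z_{i,b}$, where $b$ is given by the inductive definition. She reads the configuration in the slot it names and erases the entries of slot $i$. Unless a pattern appears, she now holds a configuration that is winning at an earlier stage of the induction. So she eventually wins, using at most $2k+3$ entries.

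**Other words.** A slot is *live* if it is slot $0$, has a recorded variable, or is named by a recorded pointer. Adversary labels each live slot with a non-winning configuration, and keeps the label while the slot is live. Slot $0$ carries the initial configuration, as does any slot that is queried while not live. He answers configuration queries from the labels.

When asked for $Z_{i,b}$, where slot $i$ has label $y$, he chooses $b'$ such that $\mathrm{next}_{b,b'}(y)$ is not winning. He gives this label to a slot $j$ that is not live and answers $(b',j)$. Such a slot exists, because at most $1+2(W-1)+1=2W$ slots are live, counting $i$. All entries agree with the labels, so no pattern appears. ∎

### C. From Query Games to Teams

Each visit to the target will send the visitor into a deep pit. Another agent can reach the rim only by catching the environment in an inconsistent answer. Fingerprints allow almost all agents to do so at once, although each of them stores only a small part of the record.

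Fix a query game and integers $w,q\ge1$ and $m>2q$. Put
$$L=\lceil\log_2m\rceil,\qquad H=m-2q+1,\qquad\Lambda=2m.$$
Let $p$ be the least prime with $p\ge m$ and $p^q\ge|D|$. Identify the values $d\in D$ with distinct polynomials of degree below $q$ over $\mathbb F_p$. Two distinct values satisfy $d(i)=d'(i)$ for at most $q-1$ indices $i\in[m]=\{1,\dots,m\}$.

A *challenge* is a subset of $X\times D$ of one of two kinds:

- the set $\{x\}\times D$, for a variable $x$;
- the set $\{(x,d): x\in\operatorname{dom}P,\ d\ne P(x)\}$, for a pattern $P$.

The model $\mathcal M$ has a home $o$ and a single target $t$, both reload states. It also has $m$ copies of a gadget. Copy $g\in[m]$ contains:

- *note states* $(g,i,f)$, where $i\in[m]$ and $f$ is a partial map from $X$ to $\mathbb F_p$ with at most $w$ entries; these are reload states;
- *test states* $(g,\beta)$, where $\beta$ is a list of at most $L$ pairs from $X\times D$; these are not reload states;
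- a pit $\Pi(g,\beta,j)$ of depth $H$, for each list $\beta$ of length $L$ and each $j\in[m]$.

The note state $(g,i,f)$ *contradicts* a pair $(x,d)$ if $f(x)$ is defined and differs from $d(i)$. Besides the actions inside pits, the model has the following free actions. All random choices are uniform.

| From | Actions |
|---|---|
| Any state except $t$ | Wait. |
| $o$ | Go to $t$, or to any $(g,i,\emptyset)$. |
| $t$ | Go to the test state with the empty list in a random copy. |
| $(g,i,f)$ | Erase an entry of $f$. |
| $(g,i,f)$ with fewer than $w$ entries | Choose $x\notin\operatorname{dom}f$ and receive a random value $f(x)$. |
| $(g,i,f)$ | Go to the rim of any $\Pi(g,\beta,j)$ such that this state contradicts a pair in $\beta$. |
| $(g,\beta)$ with fewer than $L$ pairs | Choose a challenge and append a random member of it to $\beta$. |
| $(g,\beta)$ with $L$ pairs | Fall to the bottom of $\Pi(g,\beta,j)$ for a random $j$. |
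| A note state or a rim | Go to $o$. |

Finally, let
$$N=L\bigl((|D|+1)^{|X|}+w+1\bigr)+2(\Lambda+2)^H+6,\qquad c=N(\Lambda+2).$$

**Lemma 6.** *In $\mathcal M^{(N)}$ with $T=\{t\}$:*

*(a) if Prover wins at width $w$, then $\mathit{Sh}^\forall_m\le c$;*

*(b) if Adversary can avoid losing at width $W=mw+L+5$, then $\mathit{Sh}_m>(m-2q)c$.*

*Proof.* **Part (a).** We describe a tour in $\mathcal M$ with capacity $\Lambda+1$ that starts and ends with all agents in $o$. Agent $m$, the *visitor*, goes through $t$ and lands in some copy $g$. Each agent $i<m$ then goes to $(g,i,\emptyset)$ and becomes *active*. The team plays $L$ rounds, and agents wait whenever they have no instruction.

At the start of a round, the active agents erase their notes. They then simulate a winning strategy of Prover from the empty record. When Prover erases $x$, they all erase $x$. When Prover asks for $x$, each active agent $i$ obtains a value $f_i(x)$. If some $d\in D$ satisfies $f_i(x)=d(i)$ for more than half of the active agents, the simulation continues with $d$ as Adversary's answer.

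The round ends in one of two ways.

- No such $d$ exists for a queried variable $x$. The visitor issues the challenge $\{x\}\times D$. Whatever pair is appended, at most half of the active agents fail to contradict it.
- Prover wins with a pattern $P$. The visitor issues the challenge of $P$, and a pair $(x,d')$ with $d'\ne P(x)$ is appended. More than half of the active agents agree with $P(x)$, and at most $q-1$ of those also agree with $d'$.

The agents that contradict the appended pair become inactive and keep their notes. A round with $z$ active agents thus leaves at most $z/2+q-1$ of them active. After $L$ rounds their number is at most
$$(m-1)2^{-L}+2(q-1)<2q-1.$$
So at least $(m-1)-(2q-2)=H$ agents contradict a pair in the visitor's list. The visitor falls, and these agents go to the rim of its pit. They rescue it by Lemma 4, and everyone returns to $o$.

Prover can win without repeating a record, hence within $(|D|+1)^{|X|}$ moves. The tour therefore takes at most $N$ steps for all outcomes. Repeating it and applying Lemma 3 proves (a).

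**Part (b).** Since $H\le m+1$, we have
$$N\Lambda H=\frac{m}{m+1}\,Hc\ \ge\ (H-1)c=(m-2q)c.$$
Suppose that a safe team of capacity at most $N\Lambda H$ has an agent in $t$ after some finite history. Call this agent the visitor. We choose the subsequent outcomes so that its resource runs out.

In the next step, fix the outcomes of the other agents first. Send the visitor to a copy $g$ that contains none of them. Send every agent that later leaves $t$ to a different copy. The visitor is then the only agent that enters the test states of $g$.

We maintain a record $\rho$ using Adversary's strategy, processing simultaneous moves one at a time. The domain of $\rho$ consists of the variables in the occupied note states of $g$ and in the visitor's list. We retain this list after the visitor falls. We keep two invariants:

- every occupied state $(g,i,f)$ satisfies $f(x)=\rho(x)(i)$ for all $x\in\operatorname{dom}f$;
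- every pair $(x,d)$ in the visitor's list satisfies $d=\rho(x)$.

When an agent in $(g,i,f)$ requests $x$, we ask Adversary for $x$ if it is unrecorded, and return $\rho(x)(i)$. When the visitor issues a challenge, we ask for its unrecorded variables, of which there are at most five. The record contains no pattern, so the challenge has a member of the form $(x,\rho(x))$. We append that member. Variables that are no longer needed are erased. The record never has more than $(m-1)w+L+5\le W$ entries, so Adversary can always answer.

Each step consumes at least one unit, and the visitor is alone. A safe strategy must therefore eventually complete a list $\beta$ and let the visitor fall. Choose $j$ so that, after this step, no other agent is in $\Pi(g,\beta,j)$ or on its rim. By the invariants, no agent in copy $g$ ever again contradicts a pair in $\beta$. So no helper can enter this pit.

The visitor needs $H(N\Lambda+1)>N\Lambda H$ units to climb out, and it cannot wait forever. This contradicts safety. ∎

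### D. The Time Lower Bound

We measure time on deterministic multi-tape Turing machines. Other standard deterministic models change only the constant $\kappa$ below. We use two classical facts.

- **Time hierarchy [16].** For every integer $\delta\ge2$, some language is in $\mathrm{DTIME}(n^\delta)$ but not in $\mathrm{DTIME}(n^{\delta-1})$.
- **Alternation [17].** There is an absolute integer $\alpha\ge1$ such that each language in $\mathrm{DTIME}(n^\delta)$ is accepted by an alternating machine with $\alpha\delta\lceil\log_2n\rceil$ binary work cells, for $n\ge2$.

The constant in the second fact is absolute because the simulation checks the tableau of a one-tape machine that runs for $O(n^{2\delta})$ steps. It stores a time and a position in binary, and it keeps tape symbols in its finite control.

**Theorem 3.** *There is an absolute constant $\kappa$ such that the following holds for all integers $e\ge1$ and $m>\kappa e$. No deterministic algorithm that takes time $O(n^e)$ on $n$-bit inputs can, given a positive consumption MDP with one target $t\in R$ and a number $c$, distinguish between*
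$$\mathit{Sh}^\forall_m\le c\qquad\text{and}\qquad \mathit{Sh}_m>(m-\kappa e)\,c .$$

*Proof.* **Size of the reduction.** Fix $q\ge1$, $m>2q$, and an alternating machine as in Lemma 5 with $k=qL$. Put $w=2k+3\le5qL$ and $W=mw+L+5$. Apply Lemma 5 to a word of length $n$, and then the construction of Section V-C. Hidden factors below may depend on the fixed data.

We have $p=O(n^{2/q})$, so there are $O(p^w)=O(n^{10L})$ note states. There are $O(n^{2L})$ other states and $O(n^8+n^{2L})$ actions. All numbers have $O(\log n)$ bits. The instance can therefore be written in time $O(n^{\mu L})$, where $\mu\ge1$ is an absolute integer. In particular, this exponent does not depend on $q$.

**Choice of parameters.** Put $\kappa=2\alpha(\mu+1)$. Given $e$ and $m>\kappa e$, let
$$q=\alpha(\mu+1)e,\qquad \delta=(\mu+1)eL.$$
Then $2q=\kappa e$ and $\alpha\delta=qL$. Take a language in $\mathrm{DTIME}(n^\delta)\setminus\mathrm{DTIME}(n^{\delta-1})$. It is accepted by an alternating machine with $qL\lceil\log_2n\rceil$ binary work cells.

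By Lemmas 5 and 6, an algorithm as in the statement would decide this language in time $O(n^{\mu Le})$. This is impossible, since $\mu Le\le\delta-1$. ∎

An algorithm *approximates a value within $r$* if it returns a number between that value and $r$ times that value.

**Corollary 1.** *The following hold for decreasing consumption MDPs with $T\subseteq R$ and deterministic algorithms.*

*(a) The algorithm of [1] approximates $\mathit{Sh}_m$ within $2m-1$. It also distinguishes $\mathit{Sh}^\forall_m\le c$ from $\mathit{Sh}_m>mc$.*

*(b) For $m>\kappa e$, no $O(n^e)$-time algorithm approximates $\mathit{Sh}_m$ or $\mathit{Sh}^\forall_m$ within $m-\kappa e$.*

*(c) For every $\varepsilon\in(0,1)$ and every function $f$, no algorithm with running time $f(m)\,n^{O(1)}$ approximates either value within $(1-\varepsilon)m$ for all large $m$.*

*Proof.* For (a), compute $\mathit{Ind}_m$ and use Theorems 1 and 2 together with $\mathit{Sh}_m\le\mathit{Ind}_m$. Part (b) follows from Theorem 3 and $\mathit{Sh}_m\le\mathit{Sh}^\forall_m$. For (c), let $e$ bound the exponent of $n$, fix a large $m>\kappa e/\varepsilon$, and apply (b). ∎

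## VI. Extremal Examples

A relay up a hill gives the factor $m$. To reach $2m-1$, we use the same helpers twice: they first supply a climber, and then stand by in case it falls.

**Theorem 4.** *For all $m\ge2$ and $\varepsilon>0$, there are positive consumption MDPs with one target $t\in R$ and finite $\mathit{Ind}_m$ such that:*

*(a) $\mathit{Ind}_m>(m-\varepsilon)\,\mathit{Sh}^\forall_m$, in a deterministic model;*

*(b) $\mathit{Ind}_m>(2m-1-\varepsilon)\,\mathit{Sh}_m$, in a model with one random branching.*

*Proof.* **The deterministic model.** Take states $\mathit{hill}_0,\dots,\mathit{hill}_m$, of which only $o=\mathit{hill}_0$ and $t=\mathit{hill}_m$ are reload states. For $j<m$, ascending from $\mathit{hill}_j$ to $\mathit{hill}_{j+1}$ consumes $\Lambda$, while waiting and sliding back to $o$ are free. The only action in $t$ is a free move to $o$.

We claim that $j$ agents of capacity $\Lambda+1$, starting in $o$, can place one of them in $\mathit{hill}_j$ with the others back in $o$. For $j<m$, that agent arrives with level $1$. This is clear for $j=1$. Given $j+1\le m$ agents, first place one of them in $\mathit{hill}_j$. The other $j$ agents repeat the same procedure $\Lambda$ times. Each time, the arriving agent hands over its last unit and slides back. The first agent is now full and ascends, which proves the claim.

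So $m$ agents can visit $t$ in a tour of bounded length $N$. By Lemma 3, the scaled model satisfies $\mathit{Sh}^\forall_m\le N(\Lambda+2)$. An independent agent must make $m$ ascents without reloading between two visits to $t$. Hence $\mathit{Ind}_m\ge mN\Lambda$, and the ratio is at least $m\Lambda/(\Lambda+2)$.

**The stochastic model.** Add a pit of depth $m-1$ whose rim is $o$. Let the last ascent lead to $t$ or to the bottom of this pit, each with probability $1/2$.

The team proceeds as before. At the time of the last ascent, the other $m-1$ agents are in $o$, so they can rescue the climber by Lemma 4. Each tour has length at most some $N$ and visits $t$ with probability $1/2$. In the scaled model, $\mathit{Sh}_m\le N(\Lambda+2)$.

An independent agent that revisits $t$ must make $m$ ascents without reloading. It must also survive the bad outcome of the last one. Waiting has positive consumption, so this requires $m-1$ further climbs. Hence $\mathit{Ind}_m\ge(2m-1)N\Lambda$, and the ratio is at least $(2m-1)\Lambda/(\Lambda+2)$.

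In both scaled models, capacity $(2m-1)(N\Lambda+1)$ suffices for one agent, so $\mathit{Ind}_m$ is finite. Taking $\Lambda$ large completes the proof. ∎

For instance, with two agents and $\Lambda=198$, the stochastic model forces independent agents to carry at least $2.97$ times the capacity that a sharing pair needs.

## VII. Conclusions and Future Work

When targets are reload states, the supremum of the factor by which sharing lowers the minimal capacity of [1] is exactly $2m-1$. It is exactly $m$ if the team must succeed on every run. No deterministic $O(n^e)$-time algorithm can guarantee a ratio of $m-\kappa e$ against either kind of team, for $m>\kappa e$.

Three questions remain open. For almost-sure patrolling, the best polynomial-time ratio lies between $(1-o(1))m$ and $2m-1$, and we have not determined its leading constant. Our time lower bound uses random transitions, so it leaves deterministic models unresolved. Finally, the relays in Section VI take time exponential in $m$, and the saving may be smaller when the time between visits is limited.
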